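\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\fdl}{\textsf{4DL}}
\newcommand{\pdl}{\textsf{PDL}}
\newcommand{\mM}{\mathsf{M}}
\newcommand{\Ww}{\mathrm{W}}
\newcommand{\rel}{\mathrm{R}}
\newcommand{\qrel}{\mathrm{Q}}
\newcommand{\nval}{\mathrm{N}}
\newcommand{\val}{\mathrm{V}}
\newcommand{\cl}{\mathsf{CL}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\un}{\mathrm{un}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\ent}[2]{#1\,{:}\,#2}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\begin{document}

\title{Tableaux without blocking for the four-valued Dynamic Logic \fdl}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Information about a transition system may be contradictory or missing, both
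for its states and for its transitions. Costa's logic \fdl\ describes such
systems with four truth values, regular programs and nominals. Its main theorem
is that global consequence from finitely many assumptions has a terminating,
sound and complete tableau system.

This paper gives a short, self-contained proof of that theorem for the whole
language. The calculus differs from the original one, and it has to: two
examples show that the original, as printed, is neither sound nor complete. In
the new calculus a witness is named after the formulas it must satisfy. There
are finitely many such names, so no blocking is needed, and for soundness all
of them can be interpreted before the tableau is built. The calculus is
cut-free and its rules may be applied in any order.
\end{abstract}

\section{Introduction}

Propositional Dynamic Logic (\pdl) \cite{fl} reasons about transition systems
by means of modalities indexed by programs. When the description of a system
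comes from several sources, a statement may be supported, refuted, both or
neither, which leads to Belnap's four values \cite{belnap}. Sedl\'ar
\cite{sedlar} gave these values to the propositional variables of \pdl. Costa's
logic \fdl\ \cite{costa} gives them to the transitions too, and adds nominals
and the satisfaction operator $@$.

The main result of \cite{costa} is a terminating tableau system in which, for
finite $\Delta$, the tableau for $\Delta$ and $\varphi$ closes exactly when
$\varphi$ is a global consequence of $\Delta$. That system joins techniques for
Hybrid Logic \cite{brauner} and for \pdl\ \cite{dgm}. Witnesses are fresh
nominals, a nominal is blocked when an earlier one carries all its formulas,
and branches that keep postponing an iteration are declared ignorable. The
proof must then bound the tree of nominals, justify discarding ignorable
branches, and build a model by identifying nominals and redirecting edges. In
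fact, as printed, the blocking condition makes the system unsound and the
definition of ignorable branch makes it incomplete
(Examples~\ref{ex:unsound} and~\ref{ex:incomplete}). We therefore prove the
result for a repaired calculus, with the same language, models and consequence
relation.

The closest earlier work is on classical hybrid \pdl, to which \fdl\ can be
reduced by Lemma~\ref{lem:readings} below. Kaminski and Smolka gave the first
terminating tableaux for nominals together with iteration \cite{ks10} and then
for full hybrid \pdl\ \cite{ks11,ks14}. They work with clauses, and the final
version rests on a disjunctive decomposition of programs and on a notion of
support that generalizes Hintikka sets. Nguyen \cite{nguyen} obtains optimal
complexity with automata, and--or graphs and a propagation of node statuses.
Kaminski, Schneider and Smolka \cite{kss} verify a Pratt-style procedure, which
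prunes a space of Hintikka sets instead of expanding branches.

Several of our ingredients are borrowed. Recording the progress of a diamond by
links, rejecting cycles of links, and justifying this by minimal distances in a
model are ideas of Kaminski and Smolka \cite{ks10,ks11}. Sharing a witness
between diamonds with equal requirements goes back to Pratt \cite{pratt} and
underlies pattern-based blocking \cite{ks09}. Naming a witness by its defining
property is the idea of Hilbert's $\varepsilon$-terms, used in first-order
tableaux by Giese and Ahrendt \cite{ga}.

The simplification lies in how these are combined. Our witness label
$\varepsilon(\sigma,\varphi,S)$ stands for a state that satisfies $\varphi$,
satisfies no member of $S$, and \emph{among all such states fulfils $\varphi$
soonest}. This description mentions no branch. Hence one interpretation of the
labels, fixed in advance, serves for the whole tableau, and a link stays
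correct whatever is learnt later about its endpoints. Nothing is ever blocked,
merged or redirected. Programs need no normal form either, since the same cycle
test catches loops through tests and loops through transitions. Termination
becomes a count of labels, soundness one invariant, and completeness one
induction. No result from the literature is assumed.

Section~2 recalls \fdl\ and splits its semantics into two classical readings.
Section~3 describes the truth of a diamond by finite runs. Section~4 presents
the calculus, proves termination, soundness and completeness, and ends with the
two examples.

\section{\fdl: four values as two classical readings}

Programs and formulas are built from atomic actions $a$, propositional
variables $p$ and nominals $i$:
\[
\begin{array}{rl}
\alpha::= & a \mid \alpha;\alpha \mid \alpha\cup\alpha \mid \alpha^* \mid \varphi?\\
\varphi::= & p \mid i \mid \bot \mid \neg\varphi \mid \varphi\wedge\varphi \mid
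\varphi\vee\varphi \mid \varphi\to\varphi \mid @_i\varphi \mid
\dia{\alpha}\varphi \mid [\alpha]\varphi .
\end{array}
\]

\begin{defn}[Model and satisfaction \cite{costa}]\label{def:model}
A \emph{model} $\mM$ has a set $\Ww\neq\emptyset$ of states, relations
$\rel^+_a,\rel^-_a\subseteq\Ww^2$ for each $a$, sets
$\val^+(p),\val^-(p)\subseteq\Ww$ for each $p$, and a state $\nval(i)$ for each
$i$. Put $\qrel^+_a=\rel^+_a$ and $\qrel^-_a=\Ww^2\setminus\rel^-_a$.

Satisfaction is given in Figure~\ref{fig:sat}. For $\sigma\in\{+,-\}$, the
relations $\qrel^\sigma_{\alpha;\beta}$, $\qrel^\sigma_{\alpha\cup\beta}$ and
$\qrel^\sigma_{\alpha^*}$ are obtained from $\qrel^\sigma_\alpha$ and
$\qrel^\sigma_\beta$ by composition, union and reflexive transitive closure,
and
\[
\qrel^+_{\varphi?}=\{(w,w)\mid w\models\varphi\},\qquad
\qrel^-_{\varphi?}=\{(w,w)\mid w\not\models\neg\varphi\}.
\]
A formula $\varphi$ is a \emph{global consequence} of $\Delta$, written
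$\Delta\models_g\varphi$, if $\varphi$ holds at every state of each model in
which all members of $\Delta$ hold at every state.
\end{defn}

\begin{figure}[ht]
\[
\begin{array}{c@{\quad}|@{\quad}l@{\quad}|@{\quad}l}
\chi & w\models\chi\text{ iff} & w\models\neg\chi\text{ iff}\\ \hline
p & w\in\val^+(p) & w\in\val^-(p)\\
i & w=\nval(i) & w\neq\nval(i)\\
\bot & \text{never} & \text{always}\\
\neg\varphi & \text{(right column, for $\varphi$)} & w\models\varphi\\
\varphi\wedge\psi & w\models\varphi\text{ and }w\models\psi
  & w\models\neg\varphi\text{ or }w\models\neg\psi\\
\varphi\vee\psi & w\models\varphi\text{ or }w\models\psi
  & w\models\neg\varphi\text{ and }w\models\neg\psi\\
\varphi\to\psi & w\not\models\varphi\text{ or }w\models\psi
  & w\not\models\neg\varphi\text{ and }w\models\neg\psi\\
@_i\varphi & \nval(i)\models\varphi & \nval(i)\models\neg\varphi\\
\dia{\alpha}\varphi & \exists v\,(w\qrel^+_\alpha v\text{ and }v\models\varphi)
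  & \forall v\,(w\qrel^-_\alpha v\Rightarrow v\models\neg\varphi)\\
{[\alpha]}\varphi & \forall v\,(w\qrel^+_\alpha v\Rightarrow v\models\varphi)
  & \exists v\,(w\qrel^-_\alpha v\text{ and }v\models\neg\varphi)
\end{array}
\]
\caption{Satisfaction in \fdl. The relation $\qrel^-_\alpha$ is written
$(\rel^-_\alpha)^c$ in \cite{costa}.}\label{fig:sat}
\end{figure}

Write $w\models^+\varphi$ for $w\models\varphi$ (``$\varphi$ is supported'') and
$w\models^-\varphi$ for $w\not\models\neg\varphi$ (``$\varphi$ is not
refuted''). Let $\bar\sigma$ be the sign opposite to $\sigma$. The next lemma
is a form of the familiar doubling of the vocabulary for strong negation
\cite{gurevich}.

\begin{lem}[Two readings]\label{lem:readings}
Each relation $\models^\sigma$ obeys the classical clauses for nominals,
$\bot$, $\wedge$, $\vee$, $\to$, $@_i$, $\dia{\alpha}$ and $[\alpha]$, with
$\alpha$ interpreted by $\qrel^\sigma_\alpha$. Moreover,
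\[
\qrel^\sigma_{\varphi?}=\{(w,w)\mid w\models^\sigma\varphi\}
\qquad\text{and}\qquad
w\models^\sigma\neg\varphi\iff w\not\models^{\bar\sigma}\varphi .
\]
\end{lem}

\begin{proof}
The clauses for $\sigma=+$ are the left column of Figure~\ref{fig:sat}, and
those for $\sigma=-$ are obtained by negating the right column. The statement
on tests is their definition. The last equivalence is the definition of
$\models^-$ when $\sigma=+$, and the clause for $\neg\neg\varphi$ when
$\sigma=-$. \qed
\end{proof}

Let ${\sim}\varphi$ be $\varphi\to\bot$. By the lemma, $\varphi\vee\psi$,
$\varphi\wedge\psi$ and $[\alpha]\varphi$ agree under both readings with
${\sim}\varphi\to\psi$, ${\sim}(\varphi\to{\sim}\psi)$ and
${\sim}\dia{\alpha}{\sim}\varphi$. Also, the two readings of a formula or
program depend only on the two readings of its parts. So we lose nothing by
treating $\vee$, $\wedge$ and $[\alpha]$ as these abbreviations, and we do so
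from now on.

\section{Runs: a stepwise reading of programs}

A \emph{diamond} is a formula $\dia{\alpha}\varphi$. It is \emph{compound} if
$\alpha$ is neither an atomic action nor a test, and then its
\emph{unfoldings} are given by
\[
\begin{array}{rcl}
\un(\dia{\alpha;\beta}\varphi)&=&\{\dia{\alpha}\dia{\beta}\varphi\},\\
\un(\dia{\alpha\cup\beta}\varphi)&=&\{\dia{\alpha}\varphi,\ \dia{\beta}\varphi\},\\
\un(\dia{\alpha^*}\varphi)&=&\{\varphi,\ \dia{\alpha}\dia{\alpha^*}\varphi\}.
\end{array}
\]
We follow a diamond through its unfoldings, as is usual for \pdl\
\cite{pratt}.

\begin{defn}[Run]
Fix a model and a sign $\sigma$. The \emph{$\sigma$-moves} are
\[
\begin{array}{rcl@{\qquad}l}
(w,\dia{a}\varphi)&\longrightarrow&(v,\varphi) & \text{if }w\qrel^\sigma_a v,\\
(w,\dia{\psi?}\varphi)&\longrightarrow&(w,\varphi) & \text{if }w\models^\sigma\psi,\\
(w,\delta)&\longrightarrow&(w,\varphi) & \text{if $\delta$ is compound and }\varphi\in\un(\delta).
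\end{array}
\]
A \emph{$\sigma$-run} is a finite path of zero or more $\sigma$-moves. It is
\emph{successful} if it ends in a pair $(v,\chi)$ such that $\chi$ is not a
diamond and $v\models^\sigma\chi$.
\end{defn}

\begin{lem}[Runs]\label{lem:runs}
$w\models^\sigma\varphi$ if and only if a successful $\sigma$-run starts at
$(w,\varphi)$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:readings}, if $(w,\delta)\longrightarrow(v,\varphi)$ and
$v\models^\sigma\varphi$, then $w\models^\sigma\delta$. This gives the
direction from right to left.

For the converse we show, by induction on $\alpha$, that if
$w\qrel^\sigma_\alpha v$ then for every $\varphi$ some run leads from
$(w,\dia{\alpha}\varphi)$ to $(v,\varphi)$. Atomic actions and tests take one
move. For $\alpha\cup\beta$, unfold and use the hypothesis. For $\alpha;\beta$,
unfold and use it first for $\alpha$ with $\dia{\beta}\varphi$, then for
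$\beta$ with $\varphi$. For $\alpha^*$, take a path
$w=w_0\,\qrel^\sigma_\alpha\cdots\qrel^\sigma_\alpha\,w_m=v$. An unfolding and
the hypothesis lead from each $(w_j,\dia{\alpha^*}\varphi)$ to
$(w_{j+1},\dia{\alpha^*}\varphi)$, and a last unfolding leads to $(v,\varphi)$.
Applying this to each leading modality of a true formula in turn gives a
successful run. \qed
\end{proof}

If $w\models^\sigma\varphi$, let $d^\sigma(w,\varphi)$ be the least length of a
successful $\sigma$-run from $(w,\varphi)$. We need two immediate observations.

\begin{itemize}
\item[(A)] If $\delta$ is a diamond and $w\models^\sigma\delta$, there is a
move $(w,\delta)\longrightarrow(v,\varphi)$ with $v\models^\sigma\varphi$ and
$d^\sigma(v,\varphi)<d^\sigma(w,\delta)$: the first move of a shortest
successful run.
\item[(B)] Let $\delta=\dia{\alpha_1}\cdots\dia{\alpha_k}\chi$, where $k\geq1$
and $\chi$ is not a diamond. Unfolding and deleting the leading modality, any
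number of times, produce only formulas $\dia{\beta_1}\cdots\dia{\beta_m}\chi$
in which $m\geq0$ and each $\beta_j$ is a subprogram of some $\alpha_l$. So
$\chi$ is the only non-diamond that can be reached, and both $\chi$ and every
formula tested on the way are shorter than $\delta$.
\end{itemize}

\section{A tableau system without blocking}

Fix a finite set $\Delta$ and a formula $\varphi_0$. We call these the
\emph{root formulas} and their nominals the \emph{root nominals}, and we let
$n$ be their total number of symbols. The \emph{subformulas} of a formula
include the formulas inside its tests and the nominals that index its $@$'s.
We first recall the closure of Fischer and Ladner \cite{fl}.

\begin{lem}[Closure]\label{lem:closure}
There is a set $\cl$ of at most $n$ formulas that contains the root formulas
and is closed under subformulas and unfoldings.
\end{lem}

\begin{proof}
Give each occurrence $\gamma$ of a program in a root formula a continuation
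$\kappa_\gamma$, working from the outside in. If $\gamma$ is the program of a
subformula $\dia{\gamma}\varphi$, then $\kappa_\gamma=\varphi$. Further,
\[
\begin{array}{l@{\qquad}l}
\kappa_\alpha=\dia{\beta}\kappa_\gamma,\ \ \kappa_\beta=\kappa_\gamma
 & \text{if }\gamma=\alpha;\beta,\\
\kappa_\alpha=\kappa_\beta=\kappa_\gamma & \text{if }\gamma=\alpha\cup\beta,\\
\kappa_\alpha=\dia{\gamma}\kappa_\gamma & \text{if }\gamma=\alpha^*.
\end{array}
\]
Let $\cl$ consist of the subformulas of the root formulas and all the formulas
$\dia{\gamma}\kappa_\gamma$. This is at most one formula per symbol. By
induction from the outside in, each $\kappa_\gamma$ lies in $\cl$. Every
diamond in $\cl$ has the form $\dia{\gamma}\kappa_\gamma$, so $\cl$ is closed
under subformulas, and the display shows that it is closed under unfoldings.
\qed
\end{proof}

The \emph{labels} are a special symbol $r$, the root nominals, and the
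\emph{witnesses}
\[
\varepsilon(\sigma,\varphi,S)\qquad
\text{for }\sigma\in\{+,-\},\ \varphi\in\cl,\ S\subseteq\cl .
\]
A \emph{signed formula} is $\sT^\sigma\varphi$ or $\sF^\sigma\varphi$ with
$\varphi\in\cl$. The first \emph{holds} at $w$ if $w\models^\sigma\varphi$, the
second if $w\not\models^\sigma\varphi$. An \emph{entry} $\ent{x}{\theta}$
consists of a label and a signed formula, and a \emph{link} is an ordered pair
of entries. The signs $\sT^+,\sF^+,\sF^-,\sT^-$ correspond to the four shapes
$@_x\varphi$, $(@_x\varphi)^-$, $@_x\neg\varphi$, $(@_x\neg\varphi)^-$ of
\cite{costa}.

The rules are in Figure~\ref{fig:rules}, where a vertical bar separates
\emph{alternatives}. \emph{An alternative with an underlined entry also
contains the link from the premise to that entry.} By
Lemma~\ref{lem:closure}, the rules produce only formulas from $\cl$.

\begin{figure}[ht]
\[
\begin{array}{c}
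\dfrac{}{\ent{x}{\sT^+\psi}}\,(\Delta)\,(\mathrm{i})
\qquad
\dfrac{\ent{x}{\sT^\sigma i},\ \ \ent{y}{\sT^\sigma i},\ \ \ent{x}{\theta}}
      {\ent{y}{\theta}}\,(\mathrm{Nom})
\qquad
\dfrac{\ent{x}{\sX^\sigma @_i\varphi}}{\ent{i}{\sX^\sigma\varphi}}\,(@)\,(\mathrm{ii})
\\[4ex]
\dfrac{\ent{x}{\sT^\sigma\neg\varphi}}{\ent{x}{\sF^{\bar\sigma}\varphi}}\,(\sT\neg)
\qquad\qquad
\dfrac{\ent{x}{\sF^\sigma\neg\varphi}}{\ent{x}{\sT^{\bar\sigma}\varphi}}\,(\sF\neg)
\\[4ex]
\dfrac{\ent{x}{\sT^\sigma(\varphi\to\psi)}}
      {\ent{x}{\sF^\sigma\varphi}\ \mid\ \ent{x}{\sT^\sigma\psi}}\,(\sT{\to})
\qquad\qquad
\dfrac{\ent{x}{\sF^\sigma(\varphi\to\psi)}}
      {\ent{x}{\sT^\sigma\varphi},\ \ \ent{x}{\sF^\sigma\psi}}\,(\sF{\to})
\\[4ex]
\dfrac{\ent{x}{\sT^\sigma\dia{\psi?}\varphi}}
      {\ent{x}{\sT^\sigma\psi},\ \ \underline{\ent{x}{\sT^\sigma\varphi}}}\,(\sT?)
\qquad\qquad
\dfrac{\ent{x}{\sF^\sigma\dia{\psi?}\varphi}}
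      {\ent{x}{\sF^\sigma\psi}\ \mid\ \ent{x}{\sF^\sigma\varphi}}\,(\sF?)
\\[4ex]
\dfrac{\ent{x}{\sT^\sigma\delta}}
      {\underline{\ent{x}{\sT^\sigma\varphi_1}}\ \mid\cdots\mid\
       \underline{\ent{x}{\sT^\sigma\varphi_k}}}\,(\sT\un)\,(\mathrm{iii})
\qquad
\dfrac{\ent{x}{\sF^\sigma\delta}}
      {\ent{x}{\sF^\sigma\varphi_1},\ \ldots,\ \ent{x}{\sF^\sigma\varphi_k}}\,(\sF\un)\,(\mathrm{iii})
\\[4ex]
\dfrac{\ent{x}{\sT^\sigma\dia{a}\varphi}}
      {\underline{\ent{y}{\sT^\sigma\varphi}},\ \ \ent{y}{\sF^\sigma\psi}\
       \text{ for all }\psi\in S}\,(\sT a)\,(\mathrm{iv})
\end{array}
\]
\begin{center}
\begin{tabular}{r@{\ \ }l}
(i) & $\psi\in\Delta$ and $x$ labels an entry of the branch;\\
(ii) & $\sX$ is $\sT$ or $\sF$;\\
(iii) & $\delta$ is compound and $\un(\delta)=\{\varphi_1,\ldots,\varphi_k\}$;\\
(iv) & $S=\{\psi\mid \ent{x}{\sF^\sigma\dia{a}\psi}\text{ is in the branch}\}$
       and $y=\varepsilon(\sigma,\varphi,S)$.
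\end{tabular}
\end{center}
\caption{The rules of the calculus.}\label{fig:rules}
\end{figure}

\begin{defn}[Tableau construction]\label{def:tableau}
A \emph{branch} $\Theta$ is a set of entries and links. It is \emph{closed} if
it contains some $\ent{x}{\sT^\sigma\bot}$, or some pair
$\ent{x}{\sT^\sigma\varphi}$, $\ent{x}{\sF^\sigma\varphi}$, or a directed cycle
of links.

A \emph{tableau} for $\Delta,\varphi_0$ is a tree grown from the initial branch
\[
\{\ent{r}{\sF^+\varphi_0}\}\ \cup\
\{\ent{i}{\sT^\sigma i}\mid i\text{ a root nominal},\ \sigma\in\{+,-\}\}.
\]
Its branches are the sets at its leaves. A step takes a branch $\Theta$ that is
not closed and any rule instance whose premises lie in $\Theta$, whose side
condition holds in $\Theta$, and none of whose alternatives is a subset of
$\Theta$. It gives $\Theta$ a child $\Theta\cup A$ for each alternative $A$.

A branch is \emph{open} if it is not closed and no step applies to it. A
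tableau is \emph{closed} if all its branches are closed, and \emph{terminal} if
each of them is closed or open.
\end{defn}

The label $y$ in $(\sT a)$ need not be new. If $S$ grows after the rule has
been used, the rule simply applies again with another witness, and the old
witness and its link stay in the branch.

\begin{thm}[Termination]\label{thm:termination}
For finite $\Delta$, every construction of a tableau for $\Delta,\varphi_0$
reaches a terminal tableau after finitely many steps.
\end{thm}

\begin{proof}
There are at most $L=1+n+n2^{n+1}$ labels, hence at most $4nL$ entries and
$(4nL)^2$ links. A child properly contains its parent, so the depth of the tree
is at most $4nL+(4nL)^2$. A node has at most two children, so the size of the
tree is bounded, and every step adds a node. \qed
\end{proof}

For soundness we choose a state for every label at the outset and then follow
one branch.

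\begin{thm}[Soundness]\label{thm:soundness}
For finite $\Delta$, if some tableau for $\Delta,\varphi_0$ is closed, then
$\Delta\models_g\varphi_0$.
\end{thm}

\begin{proof}
Suppose that $\Delta$ holds throughout a model $\mM$ and that
$w_0\not\models\varphi_0$. Put $f(r)=w_0$ and $f(i)=\nval(i)$. Call a state $v$
a \emph{candidate} for $y=\varepsilon(\sigma,\varphi,S)$ if
$v\models^\sigma\varphi$ and $v\not\models^\sigma\psi$ for all $\psi\in S$. Let
$f(y)$ be a candidate $v$ with $d^\sigma(v,\varphi)$ least, or $w_0$ if there
is no candidate.

Call a branch \emph{good} if
\begin{enumerate}
\item for each of its entries $\ent{x}{\theta}$, $\theta$ holds at $f(x)$; and
\item the weight strictly decreases along each of its links, where the
\emph{weight} of $\ent{x}{\sT^\sigma\varphi}$ is $d^\sigma(f(x),\varphi)$.
\end{enumerate}
The initial branch is good, and a good branch is not closed. It is therefore
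enough to show that every step applied to a good branch produces a good child.

The rules without underlining add no link. Each of them has an alternative
satisfying condition 1: for $(\Delta)$ because $\Delta$ holds everywhere, for
$(\mathrm{Nom})$ because $f(x)=\nval(i)=f(y)$, and for the others by
Lemma~\ref{lem:readings}. For $(\sT?)$ and $(\sT\un)$, take the alternative
that corresponds to the move given by (A) at $f(x)$.

For $(\sT a)$, observation (A) gives a state $v$ with $f(x)\qrel^\sigma_a v$,
$v\models^\sigma\varphi$ and
$d^\sigma(v,\varphi)<d^\sigma(f(x),\dia{a}\varphi)$. For $\psi\in S$ we have
$f(x)\not\models^\sigma\dia{a}\psi$, so $v\not\models^\sigma\psi$. Thus $v$ is
a candidate for $y$. Hence $f(y)$ is a candidate too, which is condition 1 for
the new entries, and
\[
d^\sigma(f(y),\varphi)\ \leq\ d^\sigma(v,\varphi)\ <\
d^\sigma(f(x),\dia{a}\varphi),
\]
which is condition 2 for the new link. \qed
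\end{proof}

For completeness, let $\Theta$ be an open branch. It then contains an
alternative of every rule instance whose premises and side condition hold in
it. For each label $x$ of an entry of $\Theta$, put
$\Theta_x=\{\theta\mid\ent{x}{\theta}\in\Theta\}$. The states of the model
$\mM_\Theta$ are these \emph{sets}, so two labels with the same signed formulas
give the same state. For states $u,v$ we stipulate
\[
\begin{array}{rcl}
u\models^\sigma p &\iff& \sT^\sigma p\in u,\\
u\,\qrel^\sigma_a\,v &\iff& \sF^\sigma\psi\in v\text{ whenever }
\sF^\sigma\dia{a}\psi\in u .
\end{array}
\]
For $\sigma=+$ this defines $\val^+(p)$ and $\rel^+_a$, and for $\sigma=-$ it
defines the complements of $\val^-(p)$ and $\rel^-_a$. Finally,
$\nval(i)=\Theta_i$ for root nominals, and $\nval(i)=\Theta_r$ for all others.

\begin{thm}[Model Existence]\label{thm:model}
Let $\Theta$ be an open branch of a tableau. In $\mM_\Theta$, every signed
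formula that belongs to a state $u$ holds at $u$.
\end{thm}

\begin{proof}
We argue by induction on the length of the formula, for all states and all four
signs at once. Let $u=\Theta_x$.

For $p$ and $\bot$, use the definition of $\mM_\Theta$ and the fact that
$\Theta$ is not closed. For a nominal $i$, recall that
$\sT^\sigma i\in\Theta_i$. If $\sT^\sigma i\in u$, then $(\mathrm{Nom})$, used
in both directions, gives $u=\Theta_i=\nval(i)$. If $\sF^\sigma i\in u$, then
$u\neq\Theta_i$, because $\Theta$ is not closed. For $\neg$, $\to$ and $@_i$,
the branch contains an alternative of the corresponding rule, and the induction
hypothesis and Lemma~\ref{lem:readings} give the claim.

There remains a diamond $\delta=\dia{\alpha_1}\cdots\dia{\alpha_k}\chi$, where
$\chi$ is not a diamond. By (B), the induction hypothesis applies to $\chi$ and
to each tested formula $\psi$ below.

\smallskip\noindent
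\emph{Case $\sT^\sigma\delta\in u$.} Start at $\ent{x}{\sT^\sigma\delta}$. As
long as the formula of the current entry is a diamond, $\Theta$ contains an
alternative of $(\sT?)$, $(\sT\un)$ or $(\sT a)$ for it, with $S$ computed in
$\Theta$ itself. Follow the link of that alternative. Since $\Theta$ is finite
and has no cycle of links, we stop, necessarily at an entry
$\ent{z}{\sT^\sigma\chi}$. Replace each entry $\ent{y}{\sT^\sigma\varphi}$ of
this path by the pair $(\Theta_y,\varphi)$. Every link becomes a $\sigma$-move:
\begin{itemize}
\item for $(\sT\un)$, by definition;
\item for $(\sT?)$, because $\sT^\sigma\psi$ belongs to the state and so holds
there;
\item for $(\sT a)$, by side condition (iv) and the definition of
$\qrel^\sigma_a$.
\end{itemize}
Also $\Theta_z\models^\sigma\chi$ by the induction hypothesis. The run is
successful, so $u\models^\sigma\delta$ by Lemma~\ref{lem:runs}.

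\smallskip\noindent
\emph{Case $\sF^\sigma\delta\in u$.} Every pair $(v,\varphi)$ on a $\sigma$-run
from $(u,\delta)$ satisfies $\sF^\sigma\varphi\in v$, because each move
preserves this property:
\begin{itemize}
\item an unfolding, by $(\sF\un)$;
\item a test of $\psi$ at $v$, by $(\sF?)$, since $v\models^\sigma\psi$ and the
induction hypothesis exclude $\sF^\sigma\psi\in v$;
\item an atomic action, by the definition of $\qrel^\sigma_a$.
\end{itemize}
If the run ends in $(v,\chi)$, then $\sF^\sigma\chi\in v$, and
$v\not\models^\sigma\chi$ by the induction hypothesis. No run is successful, so
$u\not\models^\sigma\delta$ by Lemma~\ref{lem:runs}. \qed
\end{proof}

\begin{thm}[Completeness]\label{thm:completeness}
For finite $\Delta$, if $\Delta\models_g\varphi_0$, then every terminal tableau
for $\Delta,\varphi_0$ is closed.
\end{thm}

\begin{proof}
Otherwise some branch $\Theta$ is open. By rule $(\Delta)$, every state of
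$\mM_\Theta$ contains $\sT^+\psi$ for all $\psi\in\Delta$, and $\Theta_r$
contains $\sF^+\varphi_0$. By Theorem~\ref{thm:model}, $\Delta$ holds
throughout $\mM_\Theta$ while $\varphi_0$ fails at $\Theta_r$. \qed
\end{proof}

Together with the count of labels, these theorems give the decision procedure.

\begin{cor}
For finite $\Delta$, applying the rules in any order decides whether
$\Delta\models_g\varphi_0$. If the answer is negative, any open branch yields a
countermodel with at most $1+n+n2^{n+1}$ states.
\end{cor}

\subsection*{Why the original system has to be changed}

The following examples are not used in the proofs above. They are written in
the notation of \cite[Section~4]{costa}, where $\psi^-$ asserts that $\psi$
fails and the root for $\Delta\models_g\varphi_0$ is $\Delta,\varphi_0^-$.
Three features of that system matter here.
\begin{itemize}
\item The formula $@_i\dia{\alpha^*}\varphi$ splits a branch. The left side
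receives $@_i\varphi$, and the right side receives $(@_i\varphi)^-$ and
$@_i\dia{\alpha}\dia{\alpha^*}\varphi$.
\item No witness is created for a nominal $t$ if some earlier nominal carries
all the signed closure formulas that $t$ carries (Definitions 10 and 11 there).
\item A terminal branch is ignorable of type $\dia{\alpha^*}\varphi$ if it
contains some $@_j\dia{\alpha^*}\varphi$, and contains $(@_j\varphi)^-$ for
\emph{every} such $j$. There are three analogous types for other signed
iteration formulas. A tableau counts as closed when all its branches are closed
or ignorable (Definition 12 there).
\end{itemize}

\begin{ex}[Failure of soundness]\label{ex:unsound}\normalfont
Let $\Delta=\emptyset$ and $\varphi_0=\dia{a^*}p\to(p\vee\dia{a}p)$. This
formula fails at the start of a two-step $\rel^+_a$-path on which $p$ holds
only at the end. The rules of \cite{costa} give, for new nominals $s$ and then
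$t$,
\[
\begin{array}{lllll}
@_s\dia{a^*}p,\quad & (@_sp)^-,\quad & @_s\dia{a}\dia{a^*}p,\quad &
(@_s\dia{a}p)^-,\quad & @_s\dia{a}t,\\
@_t\dia{a^*}p, & (@_tp)^-, & @_t\dia{a}\dia{a^*}p.
\end{array}
\]
The two left branches, with $@_sp$ and $@_tp$, close. On the remaining branch
$t$ is blocked by $s$. Once $@_ss$ and $@_tt$ are added, this branch is
terminal and ignorable of type $\dia{a^*}p$. So the tableau is closed, contrary
to \cite[Theorem~3]{costa}.

In our calculus the first witness is $\varepsilon(+,\dia{a^*}p,\{p\})$. The
second is the different label $\varepsilon(+,\dia{a^*}p,\emptyset)$, where
$\sT^+p$ can be chosen.
\end{ex}

\begin{ex}[Failure of completeness]\label{ex:incomplete}\normalfont
Let $\delta=\dia{(q?)^*}p$, $\Delta=\{@_i\delta,@_j\delta\}$ and
$\varphi_0=@_ip$. Since $(q?)^*$ denotes the identity relation,
$\Delta\models_g\varphi_0$. Taking the right side at $i$ and the left side at
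$j$ gives the terminal branch
\[
@_i\delta,\ \ @_j\delta,\ \ (@_ip)^-,\ \ @_i\dia{q?}\delta,\ \
@_i(q\wedge\delta),\ \ @_iq,\ \ @_jp,\ \ @_ii,\ \ @_jj .
\]
It is not closed, and it is not ignorable because $(@_jp)^-$ is absent. So the
tableau is open, contrary to \cite[Theorem~5]{costa}.

In our calculus $\ent{i}{\sT^+\delta}$ leads either to a clash with
$\ent{i}{\sF^+p}$ or to a cycle of two links through
$\ent{i}{\sT^+\dia{q?}\delta}$.
\end{ex}

\section{Conclusion}

Global consequence from finitely many assumptions in \fdl\ has a terminating,
sound and complete tableau system with twelve rule schemes and no cut. The four
values cost one sign, which only the rules for $\neg$ change. The interaction
of nominals with iteration is handled by naming each witness after its
requirements and interpreting it as a state that fulfils them soonest.

We have aimed at a short proof and not at efficiency. A branch has size
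$2^{O(n)}$, so the calculus finds countermodels in nondeterministic exponential
time, whereas deterministic exponential procedures are known for classical
hybrid \pdl\ \cite{kss,nguyen}. Whether the present labels also simplify those
procedures is left open.

\end{document}
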